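# Deep Networks with Non-Negative Weights. Every Interpolant Generalizes, and Only Depth Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emschwiller, Gamarnik, Kızıldağ and Zadik showed that a ReLU student with one hidden layer and non-negative output weights generalizes once it interpolates enough data, whatever its width and however it was trained. We ask whether signs alone can regularize a *deep* student, and what each layer costs. We study bias-free ReLU networks of depth $L$ in which all weights leaving hidden units are non-negative and every layer may read the input $x\in\mathbb R^d$. Widths and weight magnitudes are unrestricted. As $L$ grows these networks approximate every norm on $\mathbb R^d$.

For centered isotropic sub-Gaussian inputs, we prove that every such student interpolating $N$ labels of such a teacher has relative generalization error $O(Ld\log^6N/N)$. For Gaussian inputs and a wide range of $N$, no learner improves on $Ld/N$ by more than logarithmic factors. Thus an arbitrarily wide network has the sample complexity of a network of width one. We also show that below depth $d/\log^8 d$, no width suffices to explain a constant fraction of the variance of the maximum of $d$ independent Gaussians. Depth $d-1$ and width one compute this maximum exactly.

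## 1 Introduction

A network with many more parameters than samples can fit its training data in many ways. Guarantees on unseen data therefore usually assume something further: that the weights are small, or that a particular algorithm found them. Emschwiller, Gamarnik, Kızıldağ and Zadik [EGKZ20] asked instead when *every* interpolating student generalizes.

Their answer for deep ReLU networks assumes that each row of each weight matrix has $\ell_1$-norm at most one. For one hidden layer they found that a sign condition can replace this assumption. If the output weights are non-negative, then interpolation itself bounds their norm, and generalization follows [EGKZ20, Theorems 3.5 and 3.6].

Does this self-regularization survive at greater depth? There is reason for doubt. With one hidden layer, non-negative weights produce a very special family of convex functions. With many layers they produce every maximum of linear functions, and learning that class takes a number of samples exponential in $d$. A second layer of unlimited width might already be this rich, or each layer might multiply the sample complexity by a constant. We show that neither happens: up to logarithms, each layer *adds* $d$ to the effective number of parameters.

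#### Summary of results

Let $\mathcal F_L$ be the class of depth-$L$ networks with non-negative weights, defined in Section 2.

- From $N\ge CLd\log^6N$ samples, every interpolating student in $\mathcal F_L$ has generalization error at most $CLd\log^6N/N$ times the mean squared label (Theorem 3.2). A version holds for arbitrary bounded labels.
- The dependence on the student's depth is real. Even for a fixed shallow teacher, some interpolating student has constant error when $N\le cLd/\log(Ld)$ (Theorem 3.4).
- The rate $Ld/N$ is minimax optimal up to logarithms, although the labels are noiseless (Theorem 3.5).
- Width cannot replace depth in approximating the maximum, even on average (Theorem 3.6).

We have not optimized the logarithmic factors, and we make no claim about the cost of finding an interpolant.

#### Proof techniques: nested maxima and averages

Rescale each unit to have mean one. Jensen's inequality then forces every row of hidden weights to have $\ell_1$-norm at most one. The usual layer-by-layer contraction argument now gives a Rademacher complexity of order $L\sqrt{d/N}$, which corresponds to $L^2d$ parameters. Two further steps bring this down to $Ld$.

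First, we rewrite the network as an alternation of averages and of maxima with linear functions, all of slope $O(\sqrt{\log(2dL)})$. To do so we recenter each unit $z$ at $\mathbb E[Xz(X)]$, which for Gaussian $X$ is the Steiner point of the convex body with support function $z$. The idea of charging the movement of Steiner points to a decrease in mean width comes from work of Bubeck, Klartag, Lee, Li and Sellke on chasing nested convex bodies [BKL+20].

Second, we prove that the averaging steps in such an alternation cost nothing (Theorem 4.1). We use an exponential moment which is unchanged by convex hulls and does not increase under a maximum with a fixed function. Peeling layers inside an exponential is due to [GRS18], the coordinate-by-coordinate proof follows the pattern of the contraction principle [LT91], and Rademacher processes with a linear offset appear in [ZH18].

#### Prior literature on non-negative networks

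The closest result is that of Gamarnik, Kızıldağ and Zadik [GKZ21]. For one hidden ReLU layer, they bound the output norm from $O(d\log d)$ samples under mild distributional assumptions, and they deduce generalization from polynomially many samples. General bounds for deep networks depend on the number of weights [BHLM19] or assume bounds on their norms [NTS15, GRS18]. We know of no earlier polynomial bound free of both for non-negative networks with $L\ge2$.

Our architecture is the bias-free case of the input convex networks of Amos, Xu and Kolter [AXK17]. At width one it contains all maxima of $L+1$ linear functions, for which counting parameters suffices; see [BGS15]. At unbounded depth it is dense among support functions, whose minimax rate under noise is $N^{-4/(d+3)}$ [Gun12].

Bakaev, Brunck, Hertrich, Reichman and Yehudayoff [BBH+25] proved that input convex networks need linear depth to compute the maximum exactly. Approximation of simplices in a worst-case geometric sense is studied in [BBY25]. Theorem 3.6 excludes a much weaker kind of approximation, at nearly the same depth.

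#### Notation

We write $\sigma(y)=\max(y,0)$, and $\|v\|_p$ for the $\ell_p$-norm of a vector. For a function $f$,
$$\|f\|^2=\mathbb Ef(X)^2,\qquad \|f\|_N^2=\frac1N\sum_{i=1}^Nf(X_i)^2 .$$
The symbol $\operatorname{conv}$ denotes the set of finite convex combinations. The positive constants $c,C$ may change from line to line and depend only on the constant $K$ of Assumption 2.1.

#### Paper Organization

Section 2 describes the model and Section 3 states the results. Section 4 contains the complexity bound for nested maxima and averages, which does not refer to networks. Section 5 contains the remaining proofs.

## 2 Model and Preliminaries

**Model.** A *non-negative network* of depth $L$ computes
$$z^{(1)}=\sigma(U_1x),\qquad z^{(p)}=\sigma\big(A_pz^{(p-1)}+U_px\big)\quad(2\le p\le L),\qquad f(x)=a\cdot z^{(L)}+u_0\cdot x .$$
The entries of $A_2,\dots,A_L$ and $a$ are non-negative. The matrices $U_p$ and the vector $u_0$ are arbitrary, and the widths are arbitrary finite numbers. The coordinates of $z^{(p)}$, viewed as functions of $x$, are the *units* of layer $p$. We write $\mathcal F_L$ for the set of all such $f$.

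The class $\mathcal F_1$ contains the ReLU students of [EGKZ20, Theorem 3.5]. Without the terms $U_px$, every ReLU after the first layer would act as the identity. These terms can be simulated in the layered architecture of [EGKZ20] by $2d$ units per layer which carry $\sigma(\pm x_j)$ and are exempt from the sign condition.

The class $\mathcal F_L$ is a convex cone containing $\mathcal F_{L-1}$ and all linear functions. Moreover,
$$g\in\mathcal F_{L-1}\quad\Longrightarrow\quad \max(w\cdot x,g)=w\cdot x+\sigma(g-w\cdot x)\in\mathcal F_L. \tag{1}$$
Each $f\in\mathcal F_L$ is convex, positively homogeneous and piecewise linear, so it is a maximum of finitely many linear functions. Leaky ReLU activations give nothing new, since $\alpha g+(1-\alpha)\sigma(g)\in\mathcal F_L$ for $g\in\mathcal F_{L-1}$ and $\alpha\in[0,1]$.

**Input distributions.** The following is in force throughout.

**Assumption 2.1.** The inputs $X_1,\dots,X_N$ are independent copies of a random vector $X\in\mathbb R^d$ with $\mathbb EX=0$, $\mathbb EXX^T=I$, and $\mathbb E\exp((e\cdot X)^2/K^2)\le2$ for every unit vector $e$.

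This covers the standard Gaussian law and, after rescaling, every centered law that is admissible in the sense of [EGKZ20].

**Teachers and students.** A teacher $f^*$ produces labels $Y_i=f^*(X_i)$. A student $\widehat f$ *interpolates* if $\widehat f(X_i)=Y_i$ for all $i$. Its *generalization error* is $\|\widehat f-f^*\|^2$.

## 3 Main Results

### 3.1 Self-Regularization at Every Depth

By homogeneity, a unit can be multiplied by a positive number, and its outgoing weights divided by that number, without changing $f$. We call a network *normalized* if every unit $z$ satisfies $\mathbb Ez(X)=1$.

**Proposition 3.1.** *After deleting the units that vanish identically, every non-negative network can be normalized. In a normalized network, every row of every $A_p$ has $\ell_1$-norm at most $1$, every row of every $U_p$ has $\ell_2$-norm at most $C$, and $\|a\|_1=\mathbb Ef(X)$.*

So the bound on the hidden-to-hidden weights that is assumed in [EGKZ20, Theorem 3.4] holds automatically. Our main theorem controls the output layer and the error.

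**Theorem 3.2.** *Let $N\ge3$ and suppose that*
$$\Delta:=\frac{Ld\log^6N}{N}\le c .$$
*Each of the following holds with probability at least $1-3/N$.*

*(a) For every teacher $f^*\in\mathcal F_L$ and every interpolating student $\widehat f\in\mathcal F_L$,*
$$\|\widehat f-f^*\|^2\le C\Delta\cdot\frac1N\sum_{i=1}^NY_i^2 .$$
*If both networks are normalized, the same quantity bounds $(\|\widehat a\|_1-\|a^*\|_1)^2$.*

*(b) Let $(X_i,Y_i)$ instead be independent copies of any pair $(X,Y)$ with $|Y|\le1$. Every $f\in\mathcal F_L$ whose training error $\widehat{\mathcal L}(f)=\frac1N\sum_i(f(X_i)-Y_i)^2$ is at most $1$ satisfies*
$$\big(\mathbb E(f(X)-Y)^2\big)^{1/2}\le\widehat{\mathcal L}(f)^{1/2}+C\sqrt\Delta .$$

The bound in (a) can be computed from $L$, $d$, $K$ and the labels, without looking at the student's weights. The proofs are in Sections 5.1 and 5.2.

**Remark 3.3.** Centering cannot be dropped, even for $L=1$. Suppose the coordinates are i.i.d. with a positive density on $[-1,1]$ and a positive mean. By Hoeffding's inequality, the unit $\sigma(-\sum_jx_j)$ vanishes on exponentially many samples with high probability, although it is not almost surely zero. Adding a large multiple of it to the teacher gives an interpolant with arbitrarily large error. For centered bounded coordinates, a biased unit $\sigma(\sum_jx_j-cd)$ does the same, so biases cannot be allowed either.

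### 3.2 Depth vs Generalization

Put $\rho(x)=\|x\|_1/\mathbb E\|X\|_1$. This is a non-negative network with one hidden layer of width $2d$. By Theorem 3.2, making its student wider is harmless. Making the student deeper is not.

**Theorem 3.4.** *Suppose that $X$ has i.i.d. coordinates, that $2\le L\le e^{cd}$, and that $N\le cLd/\log(Ld)$. With probability tending to one as $d\to\infty$, some $\widehat f\in\mathcal F_L$ interpolates the teacher $\rho$ and has $\|\widehat f-\rho\|^2\ge1/5$.*

The next result shows that the dependence on $N$ is also correct. In the worst case over teachers, no regularizer or training algorithm gains more than logarithmic factors over an arbitrary interpolant.

**Theorem 3.5.** *Let $X$ be standard Gaussian, let $d$ be sufficiently large, and suppose that $L\ge2$ and $Ld\le N\le\exp(d^{1/7})$. For every estimator $\widehat h$ there is a teacher $f^*\in\mathcal F_L$ with $\|f^*\|\le1$ such that, given $N$ noiseless samples,*
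$$\mathbb P\Big(\|\widehat h-f^*\|^2\ge\frac{Ld}{N\log^{11}N}\Big)\ge\frac12 .$$

The proofs are in Sections 5.3 and 5.4.

### 3.3 Depth vs Width

Let $\mathrm{Max}(x)=\max_{j\le d}x_j$. By (1), a network of width one and depth $d-1$ computes it.

**Theorem 3.6.** *Let $X$ be standard Gaussian, let $d$ be sufficiently large, and let $L\le d/\log^8d$. Every $f\in\mathcal F_L$ satisfies*
$$\|f-\mathrm{Max}\|^2\ge\Big(1-\frac C{\sqrt{\log d}}\Big)\operatorname{Var}\mathrm{Max}(X).$$

Up to nearly linear depth, then, no network of any width predicts the maximum appreciably better than a constant does. The proof is in Section 5.5.

## 4 General Bounds for Nested Maxima and Averages

For a family $\mathcal B$ of real functions on any set, define
$$\mathcal S_0(\mathcal B)=\operatorname{conv}\mathcal B,\qquad \mathcal S_p(\mathcal B)=\operatorname{conv}\{\max(b,g):b\in\mathcal B,\ g\in\mathcal S_{p-1}(\mathcal B)\}.$$
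These are the value functions of optimal stopping problems on finite trees, with $p$ decisions and payoffs from $\mathcal B$. Note that $\mathcal B\subseteq\mathcal S_p(\mathcal B)$ for all $p$. With independent uniform signs $\varepsilon_i$, let
$$\mathfrak R_N(\mathcal H)=\sup_{x_1,\dots,x_N}\mathbb E\sup_{h\in\mathcal H}\Big|\frac1N\sum_{i=1}^N\varepsilon_ih(x_i)\Big| .$$

### 4.1 Main Result

**Theorem 4.1.** *If $2\le|\mathcal B|<\infty$ and all functions in $\mathcal B$ take values in $[-B,B]$, then*
$$\mathfrak R_N(\mathcal S_L(\mathcal B))\le9B\sqrt{\frac{(L+1)\log|\mathcal B|}N}.$$

Up to the constant, this is the usual bound for the finite class of maxima of $L+1$ members of $\mathcal B$, with no averaging at all.

### 4.2 Auxiliary Result: A One-Sided Contraction

Fix $\lambda>0$ with $\eta:=\lambda B\le1$. For nonempty $T\subseteq[-B,B]^N$, put
$$\Phi(T)=\mathbb E\sup_{y\in T}\exp\Big(\lambda\sum_{i=1}^N(\varepsilon_i-\eta)y_i\Big).$$
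We write $\vee$ for the coordinatewise maximum.

**Lemma 4.2.** *For every $b\in[-B,B]^N$, we have $\Phi(\{y\vee b:y\in T\})\le\Phi(T)$.*

*Proof.* It suffices to raise one coordinate $i$ at a time, conditionally on the other signs. Set
$$P(s)=e^{\lambda(1-\eta)s},\qquad Q(s)=e^{-\lambda(1+\eta)s}.$$
Then $P$ is non-decreasing and $Q$ is non-increasing. Their sum $2e^{-\lambda\eta s}\cosh(\lambda s)$ is non-increasing on $[-B,B]$, because $\tanh(\lambda s)\le\eta$ there.

Let $W(y)>0$ be the product of the factors belonging to the other coordinates. We must show, for all $y,y'\in T$, that
$$\Sigma:=W(y)P(y_i\vee b_i)+W(y')Q(y_i'\vee b_i)\le\sup_{v\in T}W(v)P(v_i)+\sup_{v\in T}W(v)Q(v_i).$$
There are three cases.

- If $y_i\ge b_i$, then $\Sigma\le W(y)P(y_i)+W(y')Q(y'_i)$.
- If $y_i<b_i$ and $W(y)\ge W(y')$, then $\Sigma\le W(y)(P+Q)(b_i)\le W(y)(P+Q)(y_i)$.
- If $y_i<b_i$ and $W(y)<W(y')$, then $\Sigma\le W(y')(P+Q)(y_i'\vee b_i)\le W(y')(P+Q)(y'_i)$.

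Each case gives the required bound. ∎

### 4.3 Proof of Theorem 4.1

Let $H=(L+1)\log|\mathcal B|$. The claim is trivial if $H>N$, so assume $H\le N$ and choose $\lambda B=\sqrt{H/N}$. Fix $x_1,\dots,x_N$ and identify functions with their vectors of values.

The exponent in $\Phi$ is linear in $y$, so $\Phi(\operatorname{conv}T)=\Phi(T)$. Also, $\Phi$ is subadditive under unions. Lemma 4.2 therefore gives $\Phi(\mathcal S_p)\le|\mathcal B|\,\Phi(\mathcal S_{p-1})$. For a single vector, $\Phi(\{b\})\le\exp(\frac32N\lambda^2B^2)$. Hence
$$\log\Phi(\mathcal S_L)\le H+\tfrac32N\lambda^2B^2 .$$
By Jensen's inequality,
$$\mathbb E\sup_{y\in\mathcal S_L}\sum_i\varepsilon_iy_i\le\eta BN+\lambda^{-1}\log\Phi(\mathcal S_L)\le\tfrac72B\sqrt{HN}.$$
Inserting the absolute value costs at most a factor $2$ and an additive $B\sqrt N$, as one sees by subtracting a fixed member of the class. Since $H\ge\log2$, the theorem follows. ∎

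## 5 Proofs

### Auxiliary Results

We use three published results. The first is stated for the squared loss.

**Theorem 5.1** ([SST10, Theorem 1]). *Let the functions in $\mathcal H$ and the label $Y$ be bounded by $B$ in absolute value. With probability at least $1-\delta$ over $N$ i.i.d. samples, every $h\in\mathcal H$ satisfies*
$$\big(\mathbb E(h(X)-Y)^2\big)^{1/2}\le\widehat{\mathcal L}(h)^{1/2}+C\log^{3/2}N\cdot\mathfrak R_N(\mathcal H)+CB\sqrt{\log(1/\delta)/N}.$$

**Theorem 5.2** ([Ver10, Theorem 5.39]). *Let an $n\times q$ matrix have independent isotropic sub-Gaussian rows. With probability at least $1-2e^{-ct^2}$, all its singular values lie within $C\sqrt q+t$ of $\sqrt n$. The constants depend only on the sub-Gaussian norm.*

**Theorem 5.3** ([Har04]). *Let $X$ be standard Gaussian, $D\ge0$ log-concave with $\mathbb ED(X)>0$, and $\psi$ convex. Put $b=\mathbb E[XD(X)]/\mathbb ED(X)$. Provided the expectations exist,*
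$$\mathbb E[D(X)\psi(X-b)]\le\mathbb ED(X)\,\mathbb E\psi(X).$$

We also need three consequences of Assumption 2.1. Since $w\cdot X$ is centered and its second and fourth moments are comparable,
$$\mathbb E\sigma(w\cdot X)=\tfrac12\mathbb E|w\cdot X|\ge c\|w\|_2. \tag{2}$$
If $f\in\mathcal F_L$, each of its linear pieces $w\cdot x$ satisfies $\sigma(w\cdot x)\le|f(x)|$ everywhere. Thus (2) gives
$$|f(x)|\le C\|x\|_2\,\mathbb E|f|,\qquad\text{and hence}\qquad\|f\|\le C\sqrt d\;\mathbb E|f|. \tag{3}$$
Finally, for a square-integrable function $G$, define $s(G)=\mathbb E[XG(X)]\in\mathbb R^d$. Split $\mathbb E[(e\cdot X)G]$ according to whether $|e\cdot X|\le\tau$, and apply Cauchy–Schwarz to the second part. This gives
$$\|s(G)\|_2\le\tau\,\mathbb E|G|+Ce^{-c\tau^2}\|G\|\qquad(\tau>0). \tag{4}$$

### 5.1 Proof of Proposition 3.1

By (3), a unit with mean zero vanishes identically. Delete those units and rescale the others, layer by layer.

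Consider a unit $z=\sigma(y)$ of the normalized network, where $y=u\cdot x+\sum_kA_kz_k$ and the $z_k$ are the units of the previous layer. The sum is empty in the first layer. Since $X$ is centered,
$$1=\mathbb Ez\ge\mathbb Ey=\sum_kA_k .$$
Since $y\ge u\cdot x$, we also have $1\ge\mathbb E\sigma(u\cdot X)\ge c\|u\|_2$. Taking the mean of the output gives $\mathbb Ef=\|a\|_1$. ∎

For later use, define the *defect* of this unit by $D_z=z-y=\sigma(-y)$. The same two observations show that
$$\mathbb ED_z=1-\sum_kA_k,\qquad 0\le D_z(x)\le|u\cdot x|,\qquad\|u\|_2\le C. \tag{5}$$

### 5.2 Proof of Theorem 3.2

Let $\mathrm{Lin}_R=\{x\mapsto w\cdot x:\|w\|_2\le R\}$. We first put the network into the form of Section 4.

**Lemma 5.4.** *If $f\in\mathcal F_L$ and $\mathbb E|f|\le1$, then $f\in\mathcal S_L(\mathrm{Lin}_R)$ with $R=C\sqrt{\log(2dL)}$.*

*Proof.* Normalize the network. By (3) and (5), the function $f$, the units and their defects all have norm at most $C\sqrt d$. Choose $\tau=C\sqrt{\log(2dL)}$ so that (4) gives
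$$\|s(G)\|_2\le\tau\,\mathbb E|G|+1/L$$
for each of these functions $G$. Put $R=3\tau+3$ and $G^\circ=G-s(G)\cdot x$. The map $G\mapsto G^\circ$ is linear, and by isotropy it annihilates linear functions.

We prove the following by induction on $p$. If $z$ is a unit of layer $p$, and $\kappa\in[0,1]$ and $v\in\mathbb R^d$ satisfy
$$\|v\|_2+\tau\kappa+p/L\le2\tau+2, \tag{6}$$
then $\kappa z^\circ+v\cdot x\in\mathcal S_p(\mathrm{Lin}_R)$.

Write $z=\max(0,y)$ as in Section 5.1, and let $\alpha=\sum_kA_k$. We have $y^\circ=\sum_kA_kz_k^\circ$ and $s(z)-s(y)=s(D_z)$. With $v'=v-\kappa s(D_z)$, it follows that
$$\kappa z^\circ+v\cdot x=\max\Big((v-\kappa s(z))\cdot x,\ \ \kappa\sum_kA_kz_k^\circ+v'\cdot x\Big). \tag{7}$$
The first argument lies in $\mathrm{Lin}_R$, because $\|s(z)\|_2\le\tau+1$. By (5), $\|s(D_z)\|_2\le\tau(1-\alpha)+1/L$, so
$$\|v'\|_2+\tau\kappa\alpha+(p-1)/L\le\|v\|_2+\tau\kappa+p/L .$$
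If $\alpha=0$, which includes the case $p=1$, the second argument in (7) lies in $\mathrm{Lin}_R\subseteq\mathcal S_{p-1}$. Otherwise it is the average, with weights $A_k/\alpha$, of the functions $\kappa\alpha z_k^\circ+v'\cdot x$. These lie in $\mathcal S_{p-1}$ by induction. This proves the claim.

Finally, $f=\sum_ja_jz_j^\circ+s(f)\cdot x$, where the sum is over the last layer. Take $\kappa=\|a\|_1\le1$ and $v=s(f)$, which satisfy (6) with $p=L$. If $\kappa=0$, then $f\in\mathrm{Lin}_R$. Otherwise $f$ is an average of the functions $\kappa z_j^\circ+v\cdot x$. ∎

From now on let $\ell=\log N$. The hypothesis $\Delta\le c$ implies $N\ge2dL$, so $1\le R\le C\sqrt\ell$. We next replace $\mathrm{Lin}_R$ by a finite bounded family.

**Lemma 5.5.** *There is a non-random family $\mathcal B$ of functions bounded by $B=C\ell$, with $\log|\mathcal B|\le Cd\ell$, for which the following holds with probability at least $1-1/N$. For every $f\in\mathcal S_L(\mathrm{Lin}_R)$ there is $\widetilde f\in\mathcal S_L(\mathcal B)$ with*
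$$\|f-\widetilde f\|^2+\|f-\widetilde f\|_N^2\le CLd\ell/N .$$

*Proof.* By Theorem 5.2 and a union bound, with probability at least $1-1/N$,
$$\sum_{i\in I}(w\cdot X_i)^2\le C_1\|w\|_2^2\,(d+|I|\ell)\qquad\text{for all }w\text{ and all }I\subseteq\{1,\dots,N\}. \tag{8}$$
Take $B=C\ell$ so large that $B^2\ge2C_1R^2\ell$, and that $\mathbb E\,\sigma(|w\cdot X|-B)^2\le1/N$ whenever $\|w\|_2\le R$.

Fix a $1/N$-net of the ball of radius $R$, of size at most $(3RN)^d$. For $w$ in the ball, let $\widetilde w$ be a nearest net point, and let $b_w(x)$ be $\widetilde w\cdot x$ clipped to $[-B,B]$. Let $\mathcal B=\{b_w\}$ and $e_w=w\cdot x-b_w$. Then
$$|e_w(x)|\le|(w-\widetilde w)\cdot x|+\sigma(|w\cdot x|-B).$$
Apply (8) to $I=\{i:|w\cdot X_i|>B\}$. The sum $S$ on its left side is at least $|I|B^2$, so $S\le C_1R^2d+S/2$. Thus $S\le2C_1R^2d$. Applying (8) also to $w-\widetilde w$ and the whole sample, we obtain
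$$\|e_w\|^2+\|e_w\|_N^2\le Cd\ell/N. \tag{9}$$

Given a representation of $f\in\mathcal S_p(\mathrm{Lin}_R)$, form $\widetilde f$ by replacing each $w\cdot x$ with $b_w$. There is a finitely supported measure $\nu$ on the ball, of mass at most $p+1$, such that
$$(f-\widetilde f)^2\le\int e_w^2\,d\nu(w)\qquad\text{pointwise.}$$
This follows by induction on $p$. At an average we use Jensen's inequality, and at a maximum we use $(b\vee g-b'\vee g')^2\le(b-b')^2+(g-g')^2$. Taking $p=L$ and using (9) proves the lemma. ∎

*Proof of Theorem 3.2.* Let $\mathcal G=\mathcal S_L(\mathcal B)$. Theorem 4.1 gives $\mathfrak R_N(\mathcal G)^2\le CLd\ell^3/N$. Apply Theorem 5.1 to $\mathcal G-\mathcal G$, with label zero and $\delta=1/N$. It gives $\|h\|\le\|h\|_N+C\sqrt\Delta$ for all $h\in\mathcal G-\mathcal G$.

Combine this with Lemmas 5.4 and 5.5, and recall that $\mathcal F_L$ is a cone. With probability at least $1-2/N$,
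$$\|f-f'\|\le\|f-f'\|_N+C\sqrt\Delta\,\max(\|f\|,\|f'\|)\qquad\text{for all }f,f'\in\mathcal F_L. \tag{10}$$
Take $f'=0$. Since $\Delta\le c$, the last term can be absorbed, and
$$\|f\|\le2\|f\|_N\qquad\text{for all }f\in\mathcal F_L. \tag{11}$$

In part (a), $\|\widehat f-f^*\|_N=0$ and $\|\widehat f\|_N^2=\|f^*\|_N^2=\frac1N\sum_iY_i^2$. So (10) and (11) give the error bound. The statement about output weights follows because $\|\widehat a\|_1-\|a^*\|_1=\mathbb E(\widehat f-f^*)$.

In part (b), $\widehat{\mathcal L}(f)\le1$ implies $\|f\|_N\le2$, hence $\|f\|\le4$ by (11). By the two lemmas, $f$ is within $C\sqrt\Delta$ of a member of $4\mathcal G$ in both norms. Apply Theorem 5.1 to $4\mathcal G$ with the labels $Y_i$ and $\delta=1/N$, and use the triangle inequality. ∎

### 5.3 Proof of Theorem 3.4

Write $c_0$ for the small constant in the statement. Divide the samples into $L-1$ groups, each of size at most
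$$n=\lceil N/(L-1)\rceil\le4c_0d/\log(Ld).$$
We have $\mathbb P(|\rho(X)-1|>0.1)\le2e^{-cd}$. For each nonempty group, apply Theorem 5.2 to the matrix whose columns are its samples. If $c_0$ is small, then with probability $1-o(1)$ all labels lie in $[0.9,1.1]$ and all these matrices have smallest singular value at least $\sqrt d/2$.

Let $w_j$ be the vector of least norm with $w_j\cdot X_i=Y_i$ for all $i$ in group $j$. Then $\|w_j\|_2^2\le5n/d\le20c_0/\log(Ld)$. For any fixed $w$ obeying this bound, the sub-Gaussian tail estimate gives $\mathbb P(w\cdot X>1/4)\le(Ld)^{-4}$ when $c_0$ is small. The vector $w_j$ is independent of the samples outside group $j$. Hence, with probability $1-o(1)$, we have $w_j\cdot X_i\le1/4$ for every $j$ and every $i$ outside group $j$.

On these events the function
$$\widehat f=\max\big(\tfrac12\rho,\ w_1\cdot x,\ \dots,\ w_{L-1}\cdot x\big)$$
interpolates, and it belongs to $\mathcal F_L$ by (1). A fresh input satisfies $\rho(X)\ge0.9$ and $\max_jw_j\cdot X\le1/4$ with probability $1-o(1)$. For such inputs $\rho(X)-\widehat f(X)\ge0.45$. Since $0.45^2>1/5$, the theorem follows. ∎

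### 5.4 Proof of Theorem 3.5

We construct a random teacher which is hard to estimate. A noiseless real label could carry unlimited information, so the teacher will include a tiny random term that acts as noise.

Let $\ell=\log N$, so that $d\ge\ell^7$ and $\ell\to\infty$ with $d$. Let $\gamma$ be the standard normal density. Put $k=L-1$ and define $t>0$ by $k\gamma(t)=\ell^{-4}$. Then $1\le t^2\le4\ell$. For a large constant $C_2$, set
$$m=\lceil C_2N\ell^3/(kd)\rceil,\qquad M=mk\le N .$$

Choose $M$ disjoint sets of unit vectors, each of size $Q=\lceil\exp(cd/\ell^2)\rceil$, such that any two distinct vectors in their union satisfy $|w\cdot w'|\le1/(4\ell)$. Independent uniform vectors have this property with positive probability. Draw $\theta=(w_1,\dots,w_M)$ by choosing one vector uniformly from each set. Divide the indices into blocks $I_1,\dots,I_m$ of size $k$, and define
$$z_b=\max\Big(t\rho,\ \max_{j\in I_b}w_j\cdot x\Big),\qquad f_\theta=\frac1m\sum_{b=1}^mz_b,\qquad g_\theta=\frac1m\sum_{j=1}^M\sigma(w_j\cdot x-t).$$
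By (1), $f_\theta\in\mathcal F_L$. Also $\|f_\theta\|\le C\sqrt\ell$.

**Step 1: $f_\theta$ is close to a fixed translate of $g_\theta$.** Let
$$r_b=z_b-t\rho-\sum_{j\in I_b}\sigma(w_j\cdot x-t).$$
We claim that $\|r_b\|^2\le C\ell^{-7}$ for every $\theta$.

The function $\rho$ has mean one and is $C/\sqrt d$-Lipschitz. By Gaussian concentration, outside an event of probability $N^{-40}$ we have $t|\rho(X)-1|\le\ell^{-2}$ and $\max_{j\in I_b}|w_j\cdot X|\le10\sqrt\ell$. Since $\mathbb Er_b^4\le CN^4$, the exceptional event contributes at most $CN^{-18}$ to $\|r_b\|^2$.

Let $J$ count the indices $j\in I_b$ with $w_j\cdot X>t-1/t$. Off the exceptional event, $r_b=0$ if $J=0$, $|r_b|\le\ell^{-2}$ if $J=1$, and $|r_b|\le C\sqrt\ell\,J$ if $J\ge2$. We have $\mathbb EJ\le Ck\gamma(t)=C\ell^{-4}$. Distinct vectors have inner product at most $t^{-2}$, so the Gaussian tail bound for $(w_j+w_{j'})\cdot X$ gives
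$$\mathbb EJ(J-1)\le k^2\exp\Big(-\frac{(t-1/t)^2}{1+t^{-2}}\Big)\le Ck^2e^{-t^2}\le C\ell^{-8}.$$
These estimates prove the claim.

As functions of $\theta$, the $r_b$ are independent random elements of $L^2$. With the non-random function $f_0=t\rho+\frac1m\sum_b\mathbb E_\theta r_b$, we therefore have
$$\mathbb E_\theta\|f_\theta-f_0-g_\theta\|^2\le C\ell^{-7}/m. \tag{12}$$

**Step 2: the functions $g_\theta$ are separated.** Let $H_n$ be the orthonormal Hermite polynomials. Two integrations by parts show that, for $n\ge2$, the $n$th Hermite coefficient of $\sigma(\cdot-t)$ is
$$\beta_n=\gamma(t)H_{n-2}(t)/\sqrt{n(n-1)} .$$
Choose an even integer $q\in[4\ell,4\ell+2]$. The function $y(r)=H_q(r)e^{-r^2/4}$ solves $y''+Vy=0$, where $V(r)=q+\frac12-r^2/4$. On $[0,t]$ the function $V$ is decreasing and at least $3q/4$. Hence $y^2+y'^2/V$ is non-decreasing there. Its value at zero is $\binom q{q/2}2^{-q}\ge c/\sqrt q$. Since $y'=(\sqrt q\,H_{q-1}-rH_q/2)e^{-r^2/4}$ and $t^2\le q$, we conclude that
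$$\big(H_q(t)^2+H_{q-1}(t)^2\big)\gamma(t)\ge c/\sqrt\ell .$$
Thus $k\beta_n^2\ge c\ell^{-13/2}$ for some $n\in\{q+1,q+2\}$.

Suppose that $\theta$ and $\theta'$ differ in at least $M/2$ positions. The component of $g_\theta-g_{\theta'}$ of Hermite degree $n$ is
$$\frac{\beta_n}m\sum_{j:\,w_j\ne w'_j}\big(H_n(w_j\cdot x)-H_n(w'_j\cdot x)\big).$$
The Gram matrix of the functions in this sum has entries $(w\cdot w')^n$. Its off-diagonal absolute row sums are at most $2M(4\ell)^{-n}\le1/2$, so its eigenvalues are at least $1/2$. Consequently
$$\|g_\theta-g_{\theta'}\|^2\ge\frac{\beta_n^2M}{2m^2}\ge16\epsilon^2,\qquad\text{where }\epsilon^2:=\frac{c\,\ell^{-13/2}}m. \tag{13}$$

**Step 3: the teacher supplies its own noise.** With probability $1-o(1)$, for all $i\ne j$,
$$\|X_i\|_2^2/d\in[0.9,1.1],\qquad\rho(X_i)\in[0.9,1.1],\qquad|X_i\cdot X_j|\le d/100 .$$
Let $h=10\sqrt\ell$. Call a vector $u$ *private* to sample $i$ if $u\cdot X_i\ge2h$ and $u\cdot X_j\le h/2$ for all $j\ne i$.

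Fix a sample as above and draw $u\sim\mathcal N(0,I/d)$. The event $u\cdot X_i\in[2h,3h]$ has probability at least $N^{-C}$. Given any value of $u\cdot X_i$ in this interval, each other $u\cdot X_j$ is Gaussian with mean at most $h/20$ and variance at most $1.1$, so it exceeds $h/2$ with probability at most $N^{-9}$. Thus $u$ is private to $i$ with probability at least $N^{-C_3}$.

Draw $T=\lceil N^{C_3+1}\rceil$ such vectors. By Fubini's theorem we can fix $u_1,\dots,u_T$, all of norm at most $2$, so that with probability $1-o(1)$ the displayed conditions hold and every $X_i$ has a private vector among them. Call such a sample *good*. With independent $\omega_p$ uniform on $[0,1]$, define
$$\xi=\frac1{TN^2}\sum_{p=1}^T\big[h\rho+\omega_p\,\sigma(u_p\cdot x-h\rho)\big].$$
Each bracket is an average of $h\rho$ and $\max(h\rho,u_p\cdot x)$, so $\xi\in\mathcal F_2$. Moreover $\|\xi\|\le C\sqrt\ell/N^2=o(\epsilon)$. Our random teacher is $f=f_\theta+\xi\in\mathcal F_L$.

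Fix a good sample, and select one private vector for each $X_i$. All labels lie in $[0,N]$, so their joint differential entropy is at most $N\ell$. Now condition on $\theta$ and on the $\omega_p$ of all vectors not selected. The labels become independent and uniform on intervals of length at least $1/(TN^2)$. Their entropy given $\theta$ is therefore at least $-CN\ell$. Hence
$$I(\theta;Y_1,\dots,Y_N)\le C_4N\ell, \tag{14}$$
where $C_4$ does not depend on $C_2$.

**Step 4: conclusion.** Given an estimator $\widehat h$, let $\widehat\theta$ minimize $\|\widehat h-f_0-g_{\theta'}\|$ over $\theta'$. By (12) and Markov's inequality, $\|f-f_0-g_\theta\|<\epsilon$ with probability $1-o(1)$. If also $\|\widehat h-f\|<\epsilon$, then $\|g_{\widehat\theta}-g_\theta\|<4\epsilon$. By (13), $\widehat\theta$ then agrees with $\theta$ in more than $M/2$ positions.

A fixed guess achieves this agreement with probability at most $2^MQ^{-M/2}\le Q^{-M/4}$. By Fano's inequality and (14), on a good sample $\widehat\theta$ achieves it with probability at most
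$$\frac{C_4N\ell+\log2}{(M/4)\log Q}\le\frac14,$$
provided $C_2$ is large. So, for some realization $f$ of the teacher, $\|\widehat h-f\|\ge\epsilon$ with probability at least $1/2$.

Here $\epsilon^2\ge cLd/(N\ell^{19/2})$. Dividing all teachers by $C\sqrt\ell$ makes their norms at most one. The lower bound becomes $cLd/(N\ell^{21/2})$, which exceeds $Ld/(N\ell^{11})$ for large $d$. ∎

### 5.5 Proof of Theorem 3.6

In this proof $\ell=\log d$. The variance of $\mathrm{Max}(X)$ is at most $1$ by the Poincaré inequality, and at least $c/\ell$ by the Gumbel limit theorem. We may therefore assume $\|f\|\le\|\mathrm{Max}\|+1\le C\sqrt\ell$. Since
$$\|f-\mathrm{Max}\|^2\ge\operatorname{Var}\mathrm{Max}-2\operatorname{Cov}(f,\mathrm{Max}),$$
it suffices to prove $\operatorname{Cov}(f,\mathrm{Max})\le C\ell^{-3/2}$.

Normalize the network, and substitute $z=y+D_z$ for every unit, starting from the last layer. This gives
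$$f=v\cdot x+\sum_z\pi_zD_z,$$
where the coefficients of the successive layers are $\pi^{(L)}=a$ and $\pi^{(p-1)}=A_p^T\pi^{(p)}$. They are non-negative. Put $\delta_z=\mathbb ED_z$. By Proposition 3.1 and by taking means,
$$\sum_z\pi_z\le L\|f\|,\qquad\sum_z\pi_z\delta_z=\mathbb Ef\le\|f\|. \tag{15}$$
By (4) and (5),
$$\|s(D_z)\|_2\le C\sqrt\ell\,\delta_z+d^{-3}. \tag{16}$$
Hence $v=s(f)-\sum_z\pi_zs(D_z)$ has norm at most $C\sqrt\ell\,\|f\|$. Gaussian integration by parts gives
$$\operatorname{Cov}(v\cdot X,\mathrm{Max})=\frac1d\sum_jv_j\le C\sqrt{\ell/d}\;\|f\| .$$

We claim that every unit satisfies
$$\operatorname{Cov}(D_z,\mathrm{Max})\le\delta_z\ell^{-2}+C\ell^6/d. \tag{17}$$
If $\delta_z\le d^{-3}$, the covariance is at most $\|D_z\|\le\delta_z^{1/3}(\mathbb ED_z^4)^{1/6}\le C/d$.

Otherwise (16) shows that $b=s(D_z)/\delta_z$ has $\|b\|_2^2\le C\ell$. So the set $J=\{j:|b_j|>\ell^{-2}\}$ has at most $C\ell^5$ elements. Let $\psi(x)=\max_{j\notin J}x_j$, and note that $\psi(x)\le\psi(x-b)+\ell^{-2}$. The function $D_z=\sigma(-y)$ is the positive part of a concave function, so it is log-concave. Theorem 5.3 yields
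$$\mathbb E[D_z\psi]\le\delta_z(\mathbb E\psi+\ell^{-2})\le\delta_z(\mathbb E\,\mathrm{Max}+\ell^{-2}).$$
The product $D_z\cdot(\mathrm{Max}-\psi)$ vanishes unless the largest coordinate lies in $J$, which has probability $|J|/d$. By (5), this product is at most $C\ell$ outside an event of probability $d^{-10}$, and its $L^2$-norm is at most $C\ell$. Its mean is therefore at most $C\ell^6/d$. This proves (17).

Summing (17) with the weights $\pi_z$, and using (15) and $L\le d/\ell^8$, we obtain
$$\operatorname{Cov}(f,\mathrm{Max})\le C\|f\|\Big(\sqrt{\ell/d}+\ell^{-2}+L\ell^6/d\Big)\le C\ell^{-3/2}.\qquad∎$$
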